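# Proving the optimality of deep projection scores one feature at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Kostic, Novelli, Grazzi, Lounici and Pontil that justifies Deep Projection Networks. It bounds two scores, built from $r$ pairs of features, by the sum of the $r$ largest squared singular values of the transfer operator, and it identifies the features that attain the bound. We give a short, self-contained proof. After one rotation of the whitened features, the score is a sum of $r$ terms, and the $i$-th term is at most the $i$-th squared singular value. The cases of equality in these $r$ bounds give the maximizers. No low-rank approximation theorem, trace inequality or limiting argument is needed. The Hilbert–Schmidt and spectral gap assumptions of the original statement are never used.

## 1 Introduction

A stochastic dynamical system can be studied through its transfer operator, which maps a function of the future state to its conditional expectation given the present. Finite-dimensional models of this operator require a choice of features, and the leading singular functions are a natural one. Deep Projection Networks (DPNets) learn such features by maximizing a score computed from covariance matrices. The main theorem of Kostic et al. (2024, Thm. 1) guarantees that the score has the intended maximizers.

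In this paper we show that the theorem reduces to a statement about a single function. If $f$ is orthogonal to the first $i-1$ left singular functions of $\mathcal T$, then $\|\mathcal T^*f\|\le\sigma_i\|f\|$. This is Rayleigh's principle, which is often taken as the definition of $\sigma_i$.

**Previous work.** Without its penalty, the DPNets score is the VAMP-2 score of Wu and Noé (2020), who work with Hilbert–Schmidt operators. Kostic et al. (2024) add a penalty and a relaxed score, allow compact operators, and argue from the Eckart–Young theorem. Jeong et al. (2025) rely on the same theorem for a related objective. We know of no other published proof of the complete DPNets statement. The underlying inequality is a form of the maximum principle of Fan (1949). That principle is commonly proved by optimizing over spectral weights (see e.g. Wang et al., 2025; Schwab et al., 2026, Sec. 3.2.2) or by interlacing (Garcia et al., 2026, Sec. 11). Its equality case is also known (see e.g. Basso, 2020, Sec. 3.1).

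Closest to our argument is the proof of the best-fit subspace theorem in Blum et al. (2020, Thm. 3.1). It proceeds by induction, choosing a basis vector orthogonal to the earlier singular vectors. We borrow that choice. Bases adapted to nested subspaces are much older, and appear for instance in Wielandt (1955). Whitening is standard in canonical correlation analysis, and our comparison of the two scores and our use of the penalty follow Kostic et al. (2024).

**Contributions.** **1)** We choose the adapted basis in the coefficient space $\mathbb R^r$, so that linearly dependent features need no separate treatment. One chain of inequalities then gives the bound and identifies both the left and the right optimal features (Thm. 1). **2)** The proof dispenses with the Hilbert–Schmidt and gap assumptions. **3)** The same choice of basis handles the continuous-time score (Thm. 2).

**Notation.** All spaces are real, and $[r]=\{1,\dots,r\}$. For an operator $A$, we write $A^*$ for the adjoint, $\|A\|$ for the operator norm and $\|A\|_{\rm HS}$ for the Hilbert–Schmidt norm. For a positive semidefinite matrix $C$, the square root of its pseudo-inverse is $C^{\dagger/2}$. Tuples of functions are column vectors.

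## 2 Singular functions of transfer operators

In this section we fix the setting and describe the idea of the proof.

**Background.** Let $X$ and $X'$ be the present and future states, with laws $\mu$ and $\mu'$. The transfer operator $\mathcal T\colon L^2_{\mu'}\to L^2_\mu$ is given by $\mathcal Tg=\mathbb E[g(X')\mid X=\cdot\,]$, so that

$$\langle f,\mathcal Tg\rangle=\mathbb E[f(X)g(X')].\tag{1}$$

If $\mathcal T$ is compact, it has a singular value decomposition

$$\mathcal T=\sum_k\sigma_k\langle v_k,\cdot\rangle\,u_k,\qquad \sigma_1\ge\sigma_2\ge\cdots>0,\tag{2}$$

with $(u_k)$ and $(v_k)$ orthonormal. When the sum is finite, we set $\sigma_k=0$ and $u_k=0$ for all later indices.

We call $f=(f_i)_{i\in[r]}$ and $g=(g_i)_{i\in[r]}$ *leading left and right singular functions* if both families are orthonormal and

$$\mathcal Tg_i=\sigma_if_i,\qquad \mathcal T^*f_i=\sigma_ig_i,\qquad i\in[r].$$

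**Approach.** The unpenalized score is the sum of the squared row norms of the cross-covariance matrix of the whitened features. Rotating the features does not change this sum. We therefore rotate them so that the $i$-th feature is orthogonal to $u_1,\dots,u_{i-1}$, which amounts to a QR factorization of one $r\times r$ matrix. Row $i$ then has norm at most $\sigma_i$. If the score reaches its bound, so does every row, and the rotated features are themselves singular functions. The rotation that proves the inequality is thus the one required in the converse.

## 3 Optimality of the score functionals

Let $\psi=(\psi_i)_{i\in[r]}$ and $\psi'=(\psi'_i)_{i\in[r]}$ have components in $L^2_\mu$ and $L^2_{\mu'}$, respectively. They may be linearly dependent. In DPNets they are network outputs, but the weights play no role here and we omit them. Put

$$C=\mathbb E\,\psi(X)\psi(X)^\top,\qquad C'=\mathbb E\,\psi'(X')\psi'(X')^\top,\qquad C_{XX'}=\mathbb E\,\psi(X)\psi'(X')^\top .$$

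Let $\mathcal R$ be any $[0,\infty]$-valued function of positive semidefinite matrices that vanishes exactly at $I$. The DPNets choice is $\mathcal R(C)=\operatorname{tr}(C^2-C-\ln C)$, which we set to $+\infty$ for singular $C$. It qualifies because $t^2-t-\ln t\ge(t-1)^2$ for $t>0$. For $\gamma\ge0$, the score and the relaxed score are

$$\mathcal P^\gamma=\big\|C^{\dagger/2}C_{XX'}(C')^{\dagger/2}\big\|_{\rm HS}^2-\gamma\big(\mathcal R(C)+\mathcal R(C')\big),$$

$$\mathcal S^\gamma=\frac{\|C_{XX'}\|_{\rm HS}^2}{\|C\|\,\|C'\|}-\gamma\big(\mathcal R(C)+\mathcal R(C')\big),$$

with the conventions $0/0=0$ and $0\cdot\infty=0$. The following result is proved in App. B.

**Theorem 1.** *Let $\mathcal T$ be compact. For every $\gamma\ge0$,*

$$\mathcal S^\gamma\le\mathcal P^\gamma\le\sigma_1^2+\dots+\sigma_r^2.\tag{3}$$

*Both inequalities are equalities if, for some orthogonal matrices $Q$ and $Q'$,*

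$$Q^\top\psi\ \text{ and }\ Q'^\top\psi'\ \text{ are leading left and right singular functions.}\tag{4}$$

*Conversely, if $\gamma>0$ and $\sigma_r>0$, then equality in the second inequality of (3) implies (4).*

This contains Thm. 1 of Kostic et al. (2024). Their converse assumes that $\mathcal T$ is Hilbert–Schmidt and that $\sigma_r>\sigma_{r+1}$, which forces $\sigma_r>0$. Under that gap, every eigenfunction of $\mathcal T\mathcal T^*$ with eigenvalue at least $\sigma_r^2$ lies in $\operatorname{span}(u_1,\dots,u_r)$, and similarly for $\mathcal T^*\mathcal T$. Hence (4) then says that $\psi$ and $\psi'$ are orthogonal transforms of $(u_i)_{i\in[r]}$ and $(v_i)_{i\in[r]}$, for any prescribed decomposition (2). The remaining cases $\sigma_r=0$ and $\gamma=0$ are settled in Remarks 1 and 2.

**Continuous time.** Let $\mathcal L=\mathcal L^*\le0$ be the generator of a reversible process on $L^2_\pi$, where $\pi$ is the invariant law. Its bilinear form is

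$$\ell(f,g)=-\big\langle(-\mathcal L)^{1/2}f,(-\mathcal L)^{1/2}g\big\rangle,$$

which equals $\langle f,\mathcal Lg\rangle$ whenever $\mathcal Lg$ is defined. The domain of $\ell$ plays the role of the Sobolev space $W^{1,2}_\pi$ in Kostic et al. (2024). For features in this domain, take $\mu=\pi$ and $C_{X\partial}=[\ell(\psi_i,\psi_j)]_{i,j\in[r]}$. In App. C we recover their second theorem, together with a converse.

**Theorem 2.** *Suppose that $\mathcal L$ has at least $r$ eigenvalues above its essential spectrum, counted with multiplicity, and let $\lambda_1\ge\dots\ge\lambda_r$ be the largest ones. If $C$ is invertible, then for every $\gamma\ge0$,*

$$\operatorname{tr}(C^{-1}C_{X\partial})-\gamma\mathcal R(C)\le\lambda_1+\dots+\lambda_r.\tag{5}$$

*Equality holds if, for some orthogonal $Q$, the components of $Q^\top\psi$ are orthonormal eigenfunctions for $\lambda_1,\dots,\lambda_r$. For $\gamma>0$ it holds only in this case.*

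Remark 3 explains why invertibility is stated explicitly.

## 4 Comparison with earlier proofs

We compare with the published proof, and with the shortest alternative we could assemble from the standard proofs of Fan's principle.

**The original proof.** Kostic et al. (2024) first express the score through two orthogonal projectors, using reproducing kernel Hilbert spaces and polar decompositions (their Lem. 3). They then apply the Eckart–Young theorem to truncations of $\mathcal T$ and pass to the limit (their Lem. 1). The converse invokes the uniqueness part of that theorem. It involves differences with $\|\mathcal T\|_{\rm HS}^2$, which is why this norm must be finite.

**The weights argument.** Let $P$ be the projector onto the span of $\psi$. One can bound the score by $\|P\mathcal T\|_{\rm HS}^2$ and expand this as $\sum_k\sigma_k^2m_k$, where $m_k=\|Pu_k\|^2$. One then checks that $0\le m_k\le1$ and $\sum_km_k\le r$, and solves the resulting linear program. For the converse, one uses the gap to show that its solution is unique, deduces $P$ from the weights, and repeats the argument for $\psi'$. This route also avoids the Hilbert–Schmidt assumption. If $\sigma_r=\sigma_{r+1}$, it needs further steps to describe the optimal subspaces and to match the left one with the right one.

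**The present proof.** Each summand is bounded separately, so there is no auxiliary optimization problem to solve or to prove uniqueness for.

| | Original | Weights | This paper |
|---|---|---|---|
| Upper bound | Eckart–Young, truncation, limit | Linear program in $(m_k)_{k\ge1}$ | One bound per feature |
| Converse | Uniqueness in Eckart–Young | Uniqueness in the program, on each side | Equality in the same bounds |
| Hilbert–Schmidt assumption | Used in the converse | Not used | Not used |
| Tie $\sigma_r=\sigma_{r+1}>0$ | Excluded in the converse | Further argument | No change |

## 5 Conclusions

We have derived the optimality of the DPNets scores from Rayleigh's principle and one choice of basis in $\mathbb R^r$. Both ingredients are classical. The simplification lies in obtaining the bound, the optimal features on both sides and the rotation in the converse from a single chain of inequalities. Like the original theorem, our result concerns population scores. It does not address estimation from samples or the convergence of training.

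# Appendix

App. A recalls Rayleigh's principle with its proof. App. B proves Thm. 1, and App. C proves Thm. 2.

## A Rayleigh's principle

The following standard fact is the only spectral input to Thm. 1.

**Lemma 1.** *If $f\perp u_1,\dots,u_{i-1}$, then $\|\mathcal T^*f\|\le\sigma_i\|f\|$. Equality implies $\mathcal T\mathcal T^*f=\sigma_i^2f$.*

*Proof.* Write $f=h+\sum_{k\ge i}c_ku_k$, where $c_k=\langle f,u_k\rangle$ and $h$ is orthogonal to every $u_k$. By (2),

$$\sigma_i^2\|f\|^2-\|\mathcal T^*f\|^2=\sigma_i^2\|h\|^2+\sum_{k\ge i}(\sigma_i^2-\sigma_k^2)c_k^2 .$$

Every term on the right is nonnegative. If they all vanish, then so does $\sigma_i^2f-\mathcal T\mathcal T^*f=\sigma_i^2h+\sum_{k\ge i}(\sigma_i^2-\sigma_k^2)c_ku_k$. ∎

## B Discrete-time scores

*Proof of Theorem 1.*

**First inequality.** Define $\Psi\colon\mathbb R^r\to L^2_\mu$ by $\Psi a=a^\top\psi$, and define $\Psi'$ likewise. Then $C=\Psi^*\Psi$, $C'=\Psi'^*\Psi'$ and, by (1), $C_{XX'}=\Psi^*\mathcal T\Psi'$. Set

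$$U=\Psi C^{\dagger/2},\qquad V=\Psi'(C')^{\dagger/2},\qquad M=U^*\mathcal TV,$$

so that $\mathcal P^0=\|M\|_{\rm HS}^2$. The matrix $U^*U=C^{\dagger/2}C^{1/2}$ is the orthogonal projector onto $(\ker C)^\perp=(\ker\Psi)^\perp$. Hence $\|U\|\le1$ and $\Psi=UC^{1/2}$, and similarly for $V$. Therefore

$$\|C_{XX'}\|_{\rm HS}^2=\|C^{1/2}M(C')^{1/2}\|_{\rm HS}^2\le\|C\|\,\|C'\|\,\|M\|_{\rm HS}^2,$$

which gives $\mathcal S^\gamma\le\mathcal P^\gamma$.

**Second inequality.** For $i=r,r-1,\dots,1$, choose a unit vector $q_i\in\mathbb R^r$ orthogonal to the $r-1$ vectors

$$U^*u_1,\dots,U^*u_{i-1},\ q_{i+1},\dots,q_r.\tag{6}$$

Then $Q=[q_1|\cdots|q_r]$ is an orthogonal matrix. The function $f_i=Uq_i$ has norm at most one and is orthogonal to $u_1,\dots,u_{i-1}$. By $\|V\|\le1$ and Lemma 1,

$$\|M^\top q_i\|=\|V^*\mathcal T^*f_i\|\ \le\ \|\mathcal T^*f_i\|\ \le\ \sigma_i .\tag{7}$$

Squaring and summing gives $\mathcal P^\gamma\le\mathcal P^0=\sum_{i\in[r]}\|M^\top q_i\|^2\le\sum_{i\in[r]}\sigma_i^2$.

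**Equality.** If (4) holds, then $C=C'=I$, and $C_{XX'}$ equals $\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ up to orthogonal factors. Both scores then equal $\sum_{i\in[r]}\sigma_i^2$.

Conversely, let $\gamma>0$, $\sigma_r>0$ and $\mathcal P^\gamma=\sum_{i\in[r]}\sigma_i^2$. Then the penalty vanishes, and (7) holds with equalities for every $i$. So $C=C'=I$, $U=\Psi$ and $V=\Psi'$, and the families $f=Q^\top\psi$ and $\psi'$ are orthonormal. Put $g_i=\mathcal T^*f_i/\sigma_i$.

- Equality in the second inequality of (7) gives $\mathcal T\mathcal T^*f_i=\sigma_i^2f_i$, by Lemma 1. Hence $\mathcal Tg_i=\sigma_if_i$ and $\langle g_i,g_j\rangle=\langle f_i,\mathcal Tg_j\rangle/\sigma_i=\delta_{ij}$. Thus $f$ and $g$ are leading left and right singular functions.
- Equality in the first reads $\sum_j\langle\psi'_j,g_i\rangle^2=\|g_i\|^2$, so each $g_i$ lies in the span of $\psi'$.

So $g$ and $\psi'$ are orthonormal bases of the same space, and $g=Q'^\top\psi'$ for an orthogonal matrix $Q'$. This is (4). ∎

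The next two remarks concern cases outside the original converse. They are not needed for Thm. 1.

**Remark 1** (the case $\sigma_r=0$). The converse remains true. Let $m<r$ be the rank of $\mathcal T$. The proof above produces $g_1,\dots,g_m$, and we complete them to an orthonormal basis of the span of $\psi'$. For $i>m$, (7) gives $\mathcal T^*f_i=0$. Also $\mathcal Tg_i=0$, because $g_i$ is orthogonal to $g_1,\dots,g_m$, which span the range of $\mathcal T^*$. So (4) holds.

**Remark 2** (the case $\gamma=0$). Let $\sigma_r>0$ and suppose that $\mathcal P^0$ attains the bound. By (7) and Lemma 1, $\|Uq_i\|=1$ for all $i$. The projector $U^*U$ then has trace $r$, so $C$ is invertible. Exchanging $X$ and $X'$ shows the same for $C'$. The whitened features $C^{-1/2}\psi$ and $(C')^{-1/2}\psi'$ have zero penalty and the same $\mathcal P^0$, so they satisfy (4) by Thm. 1. In particular, $M$ is invertible.

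Now write $M$ in orthonormal eigenbases of $C$ and $C'$, with eigenvalues $a_i$ and $b_j$. Then

$$\mathcal P^0-\mathcal S^0=\sum_{i,j}\Big(1-\frac{a_ib_j}{\|C\|\,\|C'\|}\Big)M_{ij}^2 .$$

No row or column of $M$ is zero. Hence $\mathcal S^0$ also attains the bound exactly when $C$ and $C'$ are multiples of the identity. At an exact optimum of the relaxed score, the penalty therefore serves only to fix these two scale factors.

## C Continuous-time score

*Proof of Theorem 2.* Now let $u_1,\dots,u_r$ be orthonormal eigenfunctions of $\mathcal L$ for $\lambda_1,\dots,\lambda_r$. The map $U=\Psi C^{-1/2}$ is an isometry. Choose $q_r,\dots,q_1$ as in (6) and set $f_i=Uq_i$. These functions are orthonormal, $f_i\perp u_1,\dots,u_{i-1}$, and

$$\operatorname{tr}(C^{-1}C_{X\partial})=\sum_{i\in[r]}q_i^\top C^{-1/2}C_{X\partial}C^{-1/2}q_i=\sum_{i\in[r]}\ell(f_i,f_i).$$

The spectrum of $\mathcal L$ in $(\lambda_i,\infty)$ consists of eigenvalues whose eigenspaces lie in $\operatorname{span}(u_1,\dots,u_{i-1})$. The spectral measure $\nu_i$ of $f_i$ is therefore a probability measure on $(-\infty,\lambda_i]$. Consequently

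$$\ell(f_i,f_i)=\int t\,\nu_i(dt)\le\lambda_i,$$

with equality exactly when $\mathcal Lf_i=\lambda_if_i$. Summing over $i$ proves (5).

If $\gamma>0$ and (5) is an equality, then $C=I$, and each component $f_i$ of $Q^\top\psi$ is an eigenfunction for $\lambda_i$. Conversely, for features of that form, $C=I$ and $C_{X\partial}=Q\operatorname{diag}(\lambda_1,\dots,\lambda_r)Q^\top$, so equality holds for every $\gamma\ge0$. ∎

**Remark 3.** Kostic et al. (2024, Thm. 2) write (5) with $C^\dagger$ in place of $C^{-1}$. For singular $C$ and $\gamma>0$, the logarithmic penalty makes that bound trivial. For singular $C$ and $\gamma=0$, it can fail. The Ornstein–Uhlenbeck generator $\mathcal Lf=f''-xf'$ has eigenvalues $0,-1,-2,\dots$, and the constant features $\psi=(1,1)^\top$ give $\operatorname{tr}(C^\dagger C_{X\partial})=0>\lambda_1+\lambda_2$.
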